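\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{The Null Distribution of the Two--Sample Maximum Entry--Wise Deviation via Edge Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum entry-wise deviation is used to test whether two networks come from the same stochastic block model. The main theorem of Fu, Keita and Hu (2022) asserts a Gumbel null limit for this statistic when there are $n$ nodes and $K=o(n/\log^2n)$ communities. In this article, we derive the null distribution on that whole range by a short argument whose only outside inputs are Stirling's formula and Hoeffding's inequality. Poisson approximation is replaced by splitting each edge into two independent directed edges. The argument also shows that the theorem as originally stated is false in part of its range, because the centering omits a skewness term. We prove the theorem with this term included, under weaker assumptions. The original formula holds exactly when the term tends to zero, and in particular whenever $K=o(n/\log^3n)$.

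\noindent
\textbf{Keywords:} Gumbel distribution; Replacement method; Skewness; Stochastic block model; Two-sample test
\end{abstract}

\section{Introduction}

Many observed networks consist of groups of nodes that connect in similar ways, and the stochastic block model of Holland et al.\ (1983) is the standard description of such data. Its parameters are a labeling $g:\{1,\ldots,n\}\to\{1,\ldots,K\}$ and a symmetric matrix $B\in[0,1]^{K\times K}$. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $B_{g(i)g(j)}$.

Several tests for this model are built from standardized residuals. Lei (2016) tested goodness of fit with the largest singular value of the residual matrix. Hu et al.\ (2021) summed the residuals between each node and each community, and took the largest absolute sum. Fu et al.\ (2022) adapted this maximum entry-wise deviation to two samples. Variants for sparse networks were studied by Wu \& Hu (2023) and Wu et al.\ (2025). For the two-sample statistic $L_n$, defined in \eqref{eq:stat} below, put
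\[
T_n=L_n^2-2\log(2Kn)+\log\log(2Kn),\qquad G(y)=\exp\left\{-\frac{1}{2\sqrt\pi}e^{-y/2}\right\}.
\]
Theorem 1 of Fu et al.\ (2022) asserts that, under the null hypothesis and for $K=o(n/\log^2n)$,
\begin{equation}\label{eq:claim}
\bbP\{T_n\le y\}\to G(y)\qquad\text{for every }y\in\mathbb{R}.
\end{equation}

Their argument combines the Chen--Stein approximation of Arratia et al.\ (1989) with a moderate deviation lemma from Cai \& Jiang (2011). It leaves three points open. First, sums attached to different nodes are treated as independent, although they can share an edge. Second, the effect of estimating $B$ on $L_n$ is bounded by $o_p(1)$, whereas the limit of $L_n^2$ requires $o_p(1/\sqrt{\log n})$. Third, the moderate deviation lemma applies only to communities much larger than $\log^3n$. The last point affects the statement itself: Section \ref{sec:size} gives models that meet all of their assumptions and violate \eqref{eq:claim}.

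In this article, we find the null distribution for all $K=o(n/\log^2n)$ without using either of those two results. The idea is that, when $B$ is known, the residual sums are dependent only because the adjacency matrices are symmetric. We remove the symmetry one pair of nodes at a time. A step has no effect unless both sums containing that pair are close to the threshold, so the total error is at most the square of the expected number of sums close to the threshold. This reduces the problem to a binomial tail. The skewness of the binomial distribution then produces the term that is missing from \eqref{eq:claim}.

The closest probabilistic work concerns the maximum degree of a random graph. Bollob\'as (1980) obtained its Gumbel limit from factorial moments of all orders. Malinovsky (2022) gave a Chen--Stein proof, in which the covariance of two exceedance indicators is computed by conditioning on the shared edge. Isaev et al.\ (2021) compared the maximum directly with that of independent copies, by means of a mixing coefficient. Our Lemma \ref{lem:split} is a comparison of the latter kind. Its proof uses conditioning on the shared edge within the one-at-a-time replacement scheme of Lindeberg (1922). Our Lemma \ref{lem:tail} is the binomial case of the expansion of Cram\'er (1938), and we include a proof by the classical method, as in Feller (1968, Chapters VI and VII). A similar skewness shift was found by Shao \& Zhou (2014) for the largest sample correlation.

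Section \ref{sec:main} states the limit theorem and determines when \eqref{eq:claim} is true. Section \ref{sec:ext} treats the one-sample statistic, and Section \ref{sec:disc} comments on the scope of the results. The proofs are in the Appendix.

\section{THE TWO-SAMPLE STATISTIC UNDER THE NULL HYPOTHESIS}\label{sec:main}

Under the null hypothesis $H_0$, the adjacency matrices $\cX=(X_{ij})$ and $\cY=(Y_{ij})$ are independent draws from one model $(g,B)$, where $K$, $g$ and $B$ may depend on $n$. Let $\cN_u=\{i:g(i)=u\}$, $n_u=|\cN_u|$, and
\[
m_{iv}=|\cN_v\setminus\{i\}|,\qquad p_{iv}=B_{g(i)v},\qquad \ell=\log(2Kn).
\]
Let $\widehat B^x_{uv}$ be the average of $X_{ij}$ over $i\in\cN_u$, $j\in\cN_v$, $i\ne j$, and define $\widehat B^y_{uv}$ in the same way from $\cY$. With $F(z,p)=(z-p)/\sqrt{p(1-p)}$, the statistic in Theorem 1 of Fu et al.\ (2022) is
\begin{equation}\label{eq:stat}
L_n=\max_{i,v}|\tilde\rho_{iv}|,\qquad
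\tilde\rho_{iv}=\frac{1}{\sqrt{2m_{iv}}}\sum_{j\in\cN_v\setminus\{i\}}
\left\{F\big(X_{ij},\widehat B^y_{g(i)v}\big)+F\big(Y_{ij},\widehat B^x_{g(i)v}\big)\right\}.
\end{equation}
Here and below, $1\le i\le n$ and $1\le v\le K$. If an estimate equals $0$ or $1$, the statistics may be given arbitrary values; the probability of this will be seen to tend to zero.

\subsection{The Asymptotic Null Distribution}

We need two conditions, in which the constants do not depend on $n$.

\begin{assumption}\label{as:B}
For some $c>0$, every entry of $B$ lies in $[c,1-c]$.
\end{assumption}

\begin{assumption}\label{as:n}
For some $C_1>0$, every community has at least $C_1n/K$ nodes.
\end{assumption}

Both conditions are part of the assumptions of Fu et al.\ (2022). Those authors also require distinct rows in $B$ and an upper bound on the community sizes, neither of which is needed here. Define
\begin{equation}\label{eq:D}
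D_n=\frac{1}{Kn}\sum_{i,v}\cosh\kappa_{iv}\ \ge 1,\qquad
\kappa_{iv}=\frac{(1-2p_{iv})\,\ell^{3/2}}{3\sqrt{m_{iv}\,p_{iv}(1-p_{iv})}}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:B} and \ref{as:n} hold, and let $K=o(n/\log^2n)$. Under $H_0$, for every $y\in\mathbb{R}$,
\[
\bbP\left\{L_n^2-2\log(2Kn)+\log\log(2Kn)-2\log D_n\le y\right\}\to\exp\left\{-\frac{1}{2\sqrt\pi}e^{-y/2}\right\}.
\]
\end{theorem}

As in the original theorem, $L_n$ is computed from the true labels. The conclusion carries over to estimated labels that equal $g$ with probability tending to one, since the two statistics agree on that event.

\subsection{The Asymptotic Size}\label{sec:size}

Theorem \ref{thm:main} yields \eqref{eq:claim} in every case in which it is true, and it gives a test of the correct size in all cases. Let $Q_{1-\alpha}=G^{-1}(1-\alpha)$ for $0<\alpha<1$, and let $\widehat D_n$ be \eqref{eq:D} with $(\widehat B^x+\widehat B^y)/2$ in place of $B$.

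\begin{corollary}\label{cor:size}
Under the conditions of Theorem \ref{thm:main}:
\begin{itemize}
\item[(i)] $\bbP\{T_n\le y\}=G(y)^{D_n}+o(1)$. Hence \eqref{eq:claim} holds if and only if $D_n\to1$.
\item[(ii)] If $K=o(n/\log^3n)$, then \eqref{eq:claim} holds.
\item[(iii)] $\bbP\{T_n-2\log\widehat D_n>Q_{1-\alpha}\}\to\alpha$.
\end{itemize}
\end{corollary}

The following example shows that the correction cannot be dropped. Take $B_{uu}=0.5$ and $B_{uv}=0.1$ for $u\ne v$, which are the values in Simulation 1 of Fu et al.\ (2022). Let $K=\lfloor n/\log^\gamma n\rfloor$ with $2<\gamma\le3$, and give each community $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ nodes. Then $K=o(n/\log^2n)$, the rows of $B$ are distinct, and for large $n$,
\[
\frac{n}{2K}\le n_u\le\frac{2n}{K}\le\frac{n^2}{K^2\log^2n}.
\]
Thus every hypothesis of their Theorem 1 is met. We have $\kappa_{ig(i)}=0$. Since $\ell\sim2\log n$ and $m_{iv}\sim\log^\gamma n$, we also have, uniformly over $v\ne g(i)$,
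\[
\kappa_{iv}\sim\frac{16\sqrt2}{9}(\log n)^{(3-\gamma)/2}.
\]
If $2<\gamma<3$, then $D_n\to\infty$. So $\bbP\{T_n\le y\}\to0$ for every $y$, and the uncorrected test rejects a true null hypothesis with probability tending to one. If $\gamma=3$, then $D_n\to\cosh(16\sqrt2/9)\approx6.22$, and the test of nominal level $0.05$ has limiting size about $0.27$. In particular, the rate in part (ii) is sharp.

\section{EXTENSION}\label{sec:ext}

The same proof applies to the goodness-of-fit statistic of Hu et al.\ (2021). In our notation, this statistic is
\[
L_n'=\max_{i,v}\bigg|\frac{1}{\sqrt{m_{iv}}}\sum_{j\in\cN_v\setminus\{i\}}F\big(X_{ij},\widehat B^x_{g(i)v}\big)\bigg|.
\]
Each sum now contains $m_{iv}$ Bernoulli variables rather than $2m_{iv}$, which multiplies its skewness by $\sqrt2$.

\begin{theorem}\label{thm:one}
Theorem \ref{thm:main} remains true when $L_n$ is replaced by $L_n'$ and $D_n$ is replaced by $D_n'=(Kn)^{-1}\sum_{i,v}\cosh(\sqrt2\,\kappa_{iv})$.
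\end{theorem}

\section{DISCUSSION}\label{sec:disc}

We have obtained the null distribution of the maximum entry-wise deviation from a binomial tail estimate and one replacement argument. The proof separates the roles of two growth conditions. When all communities are much larger than $\log^2n$, the symmetry of the networks, the estimation of $B$ and the fourth-order term of the binomial tail are negligible. When they are much larger than $\log^3n$, the third-order term is negligible too. Between these scales, the third-order term shifts the limit by $2\log D_n\ge0$.

The direction of this shift agrees with the upward bias in the simulations of Fu et al.\ (2022), although we have not examined how much of that bias it explains. We have not treated their separate result on power, or the degree-corrected model.

\section{APPENDIX}

The proof of Theorem \ref{thm:main} rests on two lemmas. The first concerns a single sum.

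\begin{lemma}\label{lem:tail}
Let $S$ be binomial with parameters $N$ and $p\in[c,1-c]$, and put $q=1-p$ and $\sigma^2=Npq$. If $t\to\infty$ and $t^4/N\to0$, then
\[
\bbP\{|S-Np|>t\sigma\}\sim\sqrt{\frac2\pi}\,\frac{e^{-t^2/2}}{t}\,\cosh\frac{(q-p)t^3}{6\sigma}.
\]
This holds along every such sequence of triples $(N,p,t)$, and hence uniformly.
\end{lemma}

\begin{proof}
Write $b_j=\bbP\{S=j\}$. Let $k$ be the least integer exceeding $Np+t\sigma$, and let $d=k-Np=t\sigma+O(1)$. By Stirling's formula and the expansion $\psi(x):=(1+x)\log(1+x)=x+x^2/2-x^3/6+O(x^4)$,
\begin{align*}
\log\big(\sqrt{2\pi}\,\sigma b_k\big)
&=-Np\,\psi\Big(\frac{d}{Np}\Big)-Nq\,\psi\Big(-\frac{d}{Nq}\Big)+o(1)\\
&=-\frac{d^2}{2\sigma^2}+\frac{(q-p)d^3}{6\sigma^4}+O\Big(\frac{t^4}{N}\Big)+o(1)
=-\frac{t^2}{2}+\frac{(q-p)t^3}{6\sigma}+o(1).
\end{align*}
Put $s=\lfloor\sigma\rfloor$. The ratios
\[
r_j=\frac{b_{j+1}}{b_j}=\frac{(N-j)p}{(j+1)q}=1-\frac{j+q-Np}{(j+1)q}
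\]
decrease in $j$, and $1-r_k\sim1-r_{k+s}\sim t/\sigma$. Comparison with geometric series gives
\[
\frac{1-r_{k+s}^{\,s}}{1-r_{k+s}}\le\frac{\bbP\{S\ge k\}}{b_k}\le\frac{1}{1-r_k}.
\]
Since $r_{k+s}^{\,s}\le e^{-(1+o(1))t}\to0$, both bounds are asymptotic to $\sigma/t$. Therefore
\[
\bbP\{S-Np>t\sigma\}\sim\frac{1}{\sqrt{2\pi}\,t}\exp\left\{-\frac{t^2}{2}+\frac{(q-p)t^3}{6\sigma}\right\}.
\]
Apply this also to $N-S$, which exchanges $p$ and $q$, and add the two tails.
\end{proof}

The second lemma removes the dependence. Let $W_{ij}=X_{ij}+Y_{ij}\in\{0,1,2\}$ and $\sigma_{iv}^2=2m_{iv}p_{iv}(1-p_{iv})$. Replacing both estimates in \eqref{eq:stat} by $p_{iv}$ turns $\tilde\rho_{iv}$ into
\[
\rho_{iv}=\frac{1}{\sigma_{iv}}\sum_{j\in\cN_v\setminus\{i\}}(W_{ij}-\bbE W_{ij}),
\]
which is a standardized binomial variable with parameters $2m_{iv}$ and $p_{iv}$. Set
\[
M_n=\max_{i,v}|\rho_{iv}|,\qquad \lambda(t)=\sum_{i,v}\bbP\{|\rho_{iv}|>t\},\qquad \epsilon=\frac{2}{\min_{i,v}\sigma_{iv}}.
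\]

\begin{lemma}[Edge splitting]\label{lem:split}
For every $t>0$,
\[
\Big|\bbP\{M_n\le t\}-\prod_{i,v}\bbP\{|\rho_{iv}|\le t\}\Big|\le\{\lambda(t-\epsilon)-\lambda(t+\epsilon)\}^2 .
\]
\end{lemma}

\begin{proof}
The matrix entry in position $(i,j)$, $i\ne j$, is used only by $\rho_{ig(j)}$. Visit the pairs $i<j$ one at a time. At each visit, keep $W_{ij}$ and replace $W_{ji}$ by a fresh independent copy. At every stage the vectors $(W_{ij},W_{ji})$, $i<j$, are independent, so each $\rho_{iv}$ keeps its distribution. At the end all entries are independent, so $\bbP\{M_n\le t\}$ has become the product in the statement.

Consider the visit to $i<j$, and write $u=g(i)$, $v=g(j)$. Given all entries other than $W_{ij}$ and $W_{ji}$, the indicator of $\{M_n\le t\}$ has the form $\chi f(W_{ij})h(W_{ji})$. Here $\chi\in\{0,1\}$ is a constant, and $f,h:\{0,1,2\}\to\{0,1\}$ indicate that $|\rho_{iv}|\le t$ and $|\rho_{ju}|\le t$, respectively. The visit changes the conditional probability of $\{M_n\le t\}$ from
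\[
\chi\,\bbE\{f(W_{ij})h(W_{ij})\}\qquad\text{to}\qquad\chi\,\bbE f(W_{ij})\,\bbE h(W_{ij}),
\]
where the expectations are over $W_{ij}$ alone. The change is at most $1$ in absolute value, and it is zero if either $f$ or $h$ is constant.

Now $f$ is determined by $(W_{ik})_{k\ne i,j}$ and $h$ by $(W_{jk})_{k\ne i,j}$. These two families involve no common pair of nodes, so $f$ and $h$ are independent. If $f$ is not constant, then $t-\epsilon<|\rho_{iv}|\le t+\epsilon$, because changing $W_{ij}$ moves $\rho_{iv}$ by at most $\epsilon$. The same is true of $h$ and $\rho_{ju}$. With $\pi_{iv}=\bbP\{t-\epsilon<|\rho_{iv}|\le t+\epsilon\}$, the visit therefore changes $\bbP\{M_n\le t\}$ by at most $\pi_{iv}\pi_{ju}$. The total change is at most
\[
\sum_{i<j}\pi_{ig(j)}\pi_{jg(i)}\le\Big(\sum_{i,v}\pi_{iv}\Big)^2=\{\lambda(t-\epsilon)-\lambda(t+\epsilon)\}^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

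Let $n_*=\min_un_u$. Since $\log n\le\ell\le\log(2n^2)$, the hypotheses give $n_*/\ell^2\to\infty$. As $m_{iv}\ge n_*-1$, it follows that
\begin{equation}\label{eq:small}
\epsilon=o(1/\ell),\qquad 0\le\log D_n\le\max_{i,v}|\kappa_{iv}|=O\big(\ell^{3/2}/\sqrt{n_*}\big)=o(\sqrt\ell).
\end{equation}
Fix $y$, and let $t=t_n>0$ be any sequence such that
\begin{equation}\label{eq:t}
t^2=2\ell-\log\ell+2\log D_n+y+o(1).
\end{equation}
Then $t^2=2\ell+o(\sqrt\ell)$. In particular, \eqref{eq:t} remains true when $t$ is changed by $o(1/\sqrt\ell)$.

We first find the limit for $M_n$. Since $t^3=(2\ell)^{3/2}+o(\ell)$, \eqref{eq:small} gives $(1-2p_{iv})t^3/(6\sigma_{iv})=\kappa_{iv}+o(1)$ uniformly. Also $t^4=o(n_*)$, and $\log\cosh$ is $1$-Lipschitz. Hence Lemma \ref{lem:tail} yields, uniformly in $i$ and $v$,
\[
\bbP\{|\rho_{iv}|>t\}\sim\frac{e^{-t^2/2}}{\sqrt{\pi\ell}}\cosh\kappa_{iv}
\sim\frac{e^{-y/2}}{2\sqrt\pi}\cdot\frac{\cosh\kappa_{iv}}{KnD_n}.
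\]
These probabilities tend to zero uniformly by \eqref{eq:small}, and their sum $\lambda(t)$ tends to $e^{-y/2}/(2\sqrt\pi)$ by \eqref{eq:D}. Thus $\prod_{i,v}\bbP\{|\rho_{iv}|\le t\}\to G(y)$. The sequences $t\pm\epsilon$ also satisfy \eqref{eq:t}, so $\lambda(t-\epsilon)-\lambda(t+\epsilon)\to0$. By Lemma \ref{lem:split},
\begin{equation}\label{eq:M}
\bbP\{M_n\le t\}\to G(y)\qquad\text{for every sequence $t$ satisfying \eqref{eq:t}.}
\end{equation}

It remains to pass from $M_n$ to $L_n$. Hoeffding's inequality (Hoeffding, 1963) states that an average of $N$ independent $[0,1]$-valued variables differs from its mean by more than $a$ with probability at most $2e^{-2Na^2}$. For large $n$, each of $\widehat B^x_{uv}$ and $\widehat B^y_{uv}$ is an average of at least $n_un_v/4$ independent Bernoulli variables with mean $B_{uv}$. So, outside an event of probability at most $4K^2e^{-2\ell}=n^{-2}$,
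\begin{equation}\label{eq:H}
\max\big\{|\widehat B^x_{uv}-B_{uv}|,\ |\widehat B^y_{uv}-B_{uv}|\big\}\le2\sqrt{\frac{\ell}{n_un_v}}\qquad\text{for all }u,v.
\end{equation}
For large $n$, \eqref{eq:H} places all the estimates in $[c/2,1-c/2]$. On this interval, $F(0,\cdot)$ and $F(1,\cdot)$ are Lipschitz with a constant $C=C(c)$. Comparing the $2m_{iv}$ terms of $\tilde\rho_{iv}$ with those of $\rho_{iv}$, we obtain from \eqref{eq:H} that
\[
|\tilde\rho_{iv}-\rho_{iv}|\le\sqrt{2m_{iv}}\cdot2C\sqrt{\frac{\ell}{n_{g(i)}n_v}}\le\eta:=2C\sqrt{\frac{2\ell}{n_*}}=o(1/\sqrt\ell).
\]
Consequently,
\[
\bbP\{M_n\le t-\eta\}-n^{-2}\le\bbP\{L_n\le t\}\le\bbP\{M_n\le t+\eta\}+n^{-2}.
\]
The sequences $t\pm\eta$ satisfy \eqref{eq:t}, so both bounds tend to $G(y)$ by \eqref{eq:M}. Taking the $o(1)$ term in \eqref{eq:t} to be zero gives the theorem.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:size}}

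Distribution functions that converge to a continuous distribution function do so uniformly. Hence Theorem \ref{thm:main} gives
\[
\bbP\{T_n\le y\}=G(y-2\log D_n)+o(1)=G(y)^{D_n}+o(1).
\]
Since $0<G(y)<1$, this proves (i). If $K=o(n/\log^3n)$, then $\ell^3/n_*\to0$, and \eqref{eq:small} shows that $D_n\to1$. This proves (ii).

Finally, $(1-2p)/\sqrt{p(1-p)}$ is Lipschitz on $[c/2,1-c/2]$. When \eqref{eq:H} holds, estimating $B$ therefore changes every $\kappa_{iv}$ by $O(\ell^2/n_*^{3/2})=o(1)$. As $\log\cosh$ is $1$-Lipschitz, $\widehat D_n/D_n\to1$ in probability, and (iii) follows from Theorem \ref{thm:main}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:one}}

Take $W_{ij}=X_{ij}$ and $\sigma_{iv}^2=m_{iv}p_{iv}(1-p_{iv})$. Lemma \ref{lem:split} and its proof are unchanged. Lemma \ref{lem:tail} is applied with $N=m_{iv}$, and now $(1-2p_{iv})(2\ell)^{3/2}/(6\sigma_{iv})=\sqrt2\,\kappa_{iv}$. When \eqref{eq:H} holds, the same term-by-term comparison gives $|L_n'-M_n|\le\eta$. So the proof of Theorem \ref{thm:main} applies with $\sqrt2\,\kappa_{iv}$ and $D_n'$ in place of $\kappa_{iv}$ and $D_n$.\hfill$\square$

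\begin{thebibliography}{99}

\bibitem{AGG}
Arratia, R., Goldstein, L., \& Gordon, L. (1989). Two moments suffice for Poisson approximations: The Chen--Stein method. {\it The Annals of Probability}, 17:9--25.

\bibitem{Bol}
Bollob\'as, B. (1980). The distribution of the maximum degree of a random graph. {\it Discrete Mathematics}, 32:201--203.

\bibitem{CJ}
Cai, T. T. \& Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. {\it The Annals of Statistics}, 39:1496--1525.

\bibitem{Cra}
Cram\'er, H. (1938). Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. {\it Actualit\'es Scientifiques et Industrielles}, 736:5--23.

\bibitem{Fel}
Feller, W. (1968). {\it An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd edition. Wiley, New York.

\bibitem{FKH}
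Fu, K., Keita, S., \& Hu, J. (2022). Two-sample test for stochastic block models via maximum entry-wise deviation. arXiv:2211.08668.

\bibitem{Hoe}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association}, 58:13--30.

\bibitem{HLL}
Holland, P. W., Laskey, K. B., \& Leinhardt, S. (1983). Stochastic blockmodels: First steps. {\it Social Networks}, 5:109--137.

\bibitem{Hu}
Hu, J., Zhang, J., Qin, H., Yan, T., \& Zhu, J. (2021). Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. {\it Journal of the American Statistical Association}, 116:1373--1382.

\bibitem{IRZZ}
Isaev, M., Rodionov, I., Zhang, R.-R., \& Zhukovskii, M. (2021). Extremal independence in discrete random systems. arXiv:2105.04917.

\bibitem{Lei}
Lei, J. (2016). A goodness-of-fit test for stochastic block models. {\it The Annals of Statistics}, 44:401--424.

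\bibitem{Lin}
Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. {\it Mathematische Zeitschrift}, 15:211--225.

\bibitem{Mal}
Malinovsky, Y. (2022). A note on the distribution of the extreme degrees of a random graph via the Stein--Chen method. arXiv:2204.05881.

\bibitem{SZ}
Shao, Q.-M. \& Zhou, W.-X. (2014). Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. {\it The Annals of Probability}, 42:623--648.

\bibitem{WH}
Wu, Q. \& Hu, J. (2023). Two-sample test of sparse stochastic block models. arXiv:2304.00739.

\bibitem{WLFT}
Wu, Y., Lan, W., Feng, L., \& Tsai, C.-L. (2025). A goodness-of-fit test for sparse networks. arXiv:2503.11990.

\end{thebibliography}
\end{document}
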